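# Constant-Factor Approximations for Two-Stage Robust Shortest Path with a Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage chance-constrained shortest path problem we are given an undirected graph with a root and an explicit list of scenarios. Each scenario consists of one terminal, a probability and an inflation factor. We buy some edges in advance and select scenarios of total probability at least $\rho$. If a selected scenario occurs, we must complete a path from its terminal to the root at inflated prices. The goal is to minimize the worst-case total cost. Goyal and Ravi gave an $O(\log k)$-approximation when $k$ equally likely scenarios must be selected and the inflation factor is uniform, and asked whether a constant factor is possible.

We answer this question with deterministic algorithms that allow arbitrary probabilities and satisfy the chance constraint strictly. For a uniform inflation factor, any $\alpha_0$-approximation for $k$-MST yields an $(\alpha_0+2+\epsilon)$-approximation. This gives $4+\epsilon$ with Garg's algorithm and $3.95$ with a recent algorithm of Gholami et al. For scenario-dependent inflation factors we give a $123$-approximation. In that model we can also come within a factor $2+\epsilon$ of the second-stage cost of any solution while paying $O(\epsilon^{-3})$ times its first-stage cost. Unless P = NP, this factor $2$ cannot be lowered while keeping the first-stage factor constant, and the problem has no $(2-\epsilon)$-approximation.

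## 1 Introduction

A robust solution is judged by its worst scenario, so a single remote and unlikely demand can determine the whole design. A chance constraint lets the planner give up scenarios of total probability at most $1-\rho$. The planner must then decide which scenarios to give up, and this decision interacts with the decision of what to build.

Consider a depot $r$ that will have to be linked to one of several possible sites. Links are cheap today and expensive once the site is known. If later purchases are prohibitively expensive and the sites are equally likely, the planner needs a cheapest tree joining $r$ to $k$ sites, which is a $k$-MST problem. With moderate inflation it suffices to come *near* enough sites. One part of the network can be near many sites, and one site can be near many parts of the network, so the probability covered is no longer a sum of vertex weights. If inflation depends on the scenario, every site also has its own meaning of "near".

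This is the two-stage chance-constrained shortest path problem (2-CCSPP) of Goyal and Ravi [13]. We show that both complications cost only a constant factor.

### 1.1 Previous Work

Goyal and Ravi [13] obtained an $O(\log k)$-approximation for 2-CCSPP, where $k$ is the number of scenarios to be covered. Their proof is for equal probabilities and a uniform inflation factor, and they remark that it extends to general instances. They leave a constant approximation open, and we know of no subsequent improvement. They also show that with two terminals per scenario the problem is as hard as Dense $k$-Subgraph, which is why we keep to one terminal. For other chance-constrained covering problems, Swamy [20] and Xie and Ahmed [21] give algorithms that relax the probability threshold.

The case $\rho=1$ is the demand-robust shortest path problem of Dhamdhere et al. [8]. For uniform inflation, Golovin et al. [12] approximate it within two plus the Steiner tree approximation ratio, which gave $3.39$. Our bound for uniform inflation has the same form, with $k$-MST in place of Steiner tree, and holds for every $\rho$. It does not improve their bound at $\rho=1$.

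The probability of the scenarios near a tree is a submodular function of its vertex set. Algorithms for related coverage objectives lose logarithmic factors; see Khuller, Purohit and Sarpatwar [18] and the recent work of Belgi and Nutov [3]. For additive weights, Garg [10] gave a $2$-approximation for $k$-MST, and a preprint of Gholami et al. [11] gives $1.94281$.

We use several ideas from clustering with outliers. Choosing representatives in order of fractional coverage appears in [6, 15], and Chakrabarty and Negahbani [7] combined it with the round-or-cut method. With unequal radii one would instead choose representatives in order of radius, as Plesník [19] does. Bajpai et al. [2] reconcile the two orders for center problems, where the centers need not be connected to each other.

### 1.2 Our Contributions

All results concern undirected graphs and explicitly listed scenarios with one terminal each. The algorithms are deterministic, run in polynomial time for fixed $\epsilon>0$, accept arbitrary rational probabilities, and never violate the chance constraint.

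1. It is NP-hard to approximate 2-CCSPP within $2-\epsilon$. It is also NP-hard to achieve a factor $2-\epsilon$ in the second stage together with any constant factor in the first (Theorem 2.1).

2. For a uniform inflation factor, an $\alpha_0$-approximation for $k$-MST gives an $(\alpha_0+2+\epsilon)$-approximation (Theorem 3.4). This answers the question in [13].

3. For scenario-dependent inflation factors there is a $123$-approximation. With other parameters, the same algorithm achieves factors $O(\epsilon^{-3})$ and $2+\epsilon$ in the first and second stages (Theorem 4.7). The second of these matches the lower bound in item 1.

| Inflation | Goyal and Ravi [13] | This paper |
|---|---|---|
| Uniform | $O(\log k)$, proved for equal probabilities | $4+\epsilon$ using [10]; $3.95$ using [11] |
| Scenario-dependent | Extension stated without proof | $123$ using [10] |

Table 1: Approximation ratios for 2-CCSPP

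The main new ingredients are in item 3. We show that the relevant vertices of a tree, at all distance scales together, can be covered by *chains* whose total length is within a constant factor of the cost of the tree. A chain is a path that moves steadily away from its first vertex. This property lets a dynamic program optimize over chains without counting any scenario twice. Chains yield a cheap tree covering a constant fraction of the required probability. A cutting-plane argument then recovers all of it, using only two such trees and one spanning tree.

**Outline.** Section 2 defines the problem and proves the lower bounds. Section 3 sets up the round-or-cut framework and treats uniform inflation. Section 4 treats general inflation. Appendix A handles large vertex weights in $k$-MST.

## 2 Hardness of Approximation

**Problem Definition.** An instance of 2-CCSPP consists of a connected undirected graph $G=(V,E)$ with nonnegative edge costs $c$, a root $r$, a reliability $\rho\in(0,1]$, and $m$ scenarios. Scenario $i$ has a terminal $t_i$, a probability $p_i$ and an inflation factor $\sigma_i\ge1$. All data are rational.

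Let $d$ be the shortest-path distance, and let $d_F$ be the distance when the edges of $F\subseteq E$ are free. A feasible solution is a pair $(F,I)$ with $F\subseteq E$, $I\subseteq[m]$ and $p(I)=\sum_{i\in I}p_i\ge\rho$. Its first-stage and second-stage costs are
$$a=c(F),\qquad b=\max_{i\in I}\sigma_i\,d_F(t_i,r),$$
and the objective is to minimize $a+b$. The set $F$ need not be connected.

A *$(\Gamma,\beta)$-approximation* is a polynomial-time algorithm that outputs a list of feasible solutions with the following property. For every feasible solution, with stage costs $(a,b)$, some solution in the list has stage costs at most $\Gamma a$ and $\beta b$. The cheapest solution in the list is then a $\max\{\Gamma,\beta\}$-approximation.

Goyal and Ravi [13] observe that finding a cheap tree within an exactly prescribed distance of the terminals is as hard as set cover. A reduction of this kind also gives the following.

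**Theorem 2.1** *Fix $\epsilon\in(0,1)$ and $\Gamma\ge1$. Unless P = NP, 2-CCSPP has neither a $(\Gamma,2-\epsilon)$-approximation nor a $(2-\epsilon)$-approximation. This holds even with unit costs, equal probabilities, uniform inflation and $\rho=1$.*

**Proof:** Set cover has no constant-factor approximation unless P = NP; see [9]. Take a set cover instance with optimum $k$. Create a root, a vertex for each set and a terminal for each element. Join each set to the root and to its elements by unit edges. Let $\rho=1$, and give all terminals the same probability and the same inflation factor $\sigma$. Buying the root edges of an optimal cover gives $a=k$ and $b\le\sigma$.

Suppose a solution with first stage $F$ has second-stage cost less than $2\sigma$. Then each terminal has a path to $r$ with at most one edge outside $F$. The first two edges of this path meet at a set containing the element, and at least one of them is in $F$. Hence the sets incident with $F$ form a cover. Each edge is incident with exactly one set, so this cover has size at most $c(F)$.

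A $(\Gamma,2-\epsilon)$-approximation would therefore find a cover of size at most $\Gamma k$. For the second claim, try every value of $k$ and put $\sigma=\lceil 2k/\epsilon\rceil$. For the correct value, a $(2-\epsilon)$-approximation returns a solution of total cost at most $(2-\epsilon)(k+\sigma)<2\sigma$. This yields a cover of size less than $2\sigma=O(k/\epsilon)$. ■

## 3 Uniform Inflation Model

Section 3.1 applies to arbitrary inflation factors and is used again in Section 4. Uniformity is needed only in Section 3.2.

### 3.1 Reduction to a Rounding Problem

We buy and contract all edges of cost zero, and scale the other costs to positive integers. We also multiply the probabilities and $\rho$ by a common denominator. From now on $p_i$ is a nonnegative integer *weight*, and the chance constraint reads $p(I)\ge K$ for a positive integer $K$.

In the *quota tree problem* we are given nonnegative integer vertex weights and a quota. We seek a cheapest tree that contains $r$ and whose weight is at least the quota. Appendix A proves the following by standard arguments.

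**Lemma 3.1** *An $\alpha_0$-approximation for $k$-MST gives, for each fixed $\epsilon>0$, an $(\alpha_0+\epsilon)$-approximation for the quota tree problem with weights written in binary.*

Throughout, $\alpha$ denotes a rational approximation ratio for the quota tree problem.

A *guess* is a pair $(A,B)$, where $A$ is a positive integer and $B\ge0$ is rational. It defines radii $R_i=B/\sigma_i$. Fix a rational $\beta>2$. A tree $T$ containing $r$ *serves* scenario $i$ if $d(t_i,T)\le\beta R_i$. The second-stage cost of a served scenario is at most $\beta B$. Let
$$I_0=\{i: d(t_i,r)\le\beta R_i\}$$
be the set of scenarios served by the root alone.

For the analysis, fix any feasible solution $(F^*,I^*)$, with stage costs $(a,b)$. The guess is *valid* if $A\ge a$ and $B\ge b$. In that case each $i\in I^*$ has a simple path $P_i$ from $t_i$ to $r$ whose edges outside $F^*$ cost at most $R_i$ in total.

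A *$(\Gamma,\beta)$-rounding procedure* is a deterministic polynomial-time algorithm. It takes a guess and a rational vector $y\in[0,1]^m$ with $\sum_i p_iy_i\ge K$, and returns one of the following.

- A tree containing $r$, of cost at most $\Gamma A$, that serves scenarios of total weight at least $K$.
- A *cut*: a linear inequality in variables $z\in\mathbb R^m$ that is violated by $y$ and, if the guess is valid, is satisfied by the indicator vector of $I^*$. Its encoding length must be polynomial in that of the instance and the guess, independently of $y$.

The next lemma is the round-or-cut method, used as in [7].

**Lemma 3.2** *A $(\Gamma,\beta)$-rounding procedure gives a $(\Gamma,(1+\delta)\beta)$-approximation for each fixed rational $\delta>0$.*

**Proof:** Fix a guess. Let $\mathcal P$ be the polytope defined by $z\in[0,1]^m$, $\sum_ip_iz_i\ge K$, and all cuts that the procedure can return for this guess. On a point of $\mathcal P$ the procedure must return a tree.

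Given a separation oracle for a polytope whose defining inequalities have polynomial encoding length, the ellipsoid method finds a point in it or reports that it is empty in polynomial time [14, Chapter 6]. Run this method on $\mathcal P$. Answer each query with a violated explicit constraint if there is one, and otherwise call the procedure. Stop as soon as a tree is returned; until then, every answer is a correct separation. If the method outputs a point, call the procedure on that point.

We thus either obtain a tree, which we call *success*, or learn that $\mathcal P$ is empty. A valid guess always succeeds, because then $\mathcal P$ contains the indicator vector of $I^*$.

Either $b=0$ or $1\le b\le c(E)\max_i\sigma_i$. Try $B=0$ and all powers of $1+\delta$ from $1$ up to the first one above this range. One of these values satisfies $b\le B\le(1+\delta)b$.

For each $B$, output $(\emptyset,I_0)$ if $p(I_0)\ge K$. Otherwise use binary search to find an integer $A\le c(E)$ that succeeds and such that $A=1$ or $A-1$ fails. The value $c(E)$ succeeds, since it is valid for the solution that buys every edge. Output the tree found for $A$, with the scenarios it serves.

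Consider the correct $B$. If $a=0$, then $I^*\subseteq I_0$ and we output $(\emptyset,I_0)$. So if the binary search is run, then $a\ge1$. Every integer at least $a$ succeeds, and hence $A\le a$. In both cases the stage costs are at most $\Gamma a$ and $\beta B$. ■

Call a set $N\subseteq[m]\setminus I_0$ *separated* if $d(t_i,t_j)>\beta\max\{R_i,R_j\}$ for all distinct $i,j\in N$. The following ball-packing bound is of the type used for $\rho=1$ in [12].

**Lemma 3.3** *If the guess is valid and $J\subseteq I^*$ is separated, then some tree of cost at most $\frac{\beta}{\beta-2}A$ contains $r$ and every $t_j$ with $j\in J$.*

**Proof:** For $j\in J$ let $\phi_j(v)=\max\{0,\ \beta R_j/2-d(t_j,v)\}$. These functions are $1$-Lipschitz, vanish at $r$, and have disjoint supports. If $\phi_i(u)>0$ and $\phi_j(v)>0$ with $i\ne j$, then
$$\phi_i(u)+\phi_j(v)\le d(t_i,t_j)-d(t_i,u)-d(t_j,v)\le d(u,v).$$
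It follows that $\sum_{j\in J}|\phi_j(u)-\phi_j(v)|\le c_{uv}$ for every edge $uv$.

Along $P_j$ the function $\phi_j$ falls from $\beta R_j/2$ to $0$. Edges outside $F^*$ account for at most $R_j$ of this fall, so
$$\sum_{uv\in F^*}|\phi_j(u)-\phi_j(v)|\ge(\beta/2-1)R_j.$$
Summing over $j$ gives $\sum_{j\in J}R_j\le 2A/(\beta-2)$. The union of the paths $P_j$ is connected and costs at most $A+\sum_{j\in J}R_j\le\beta A/(\beta-2)$. ■

### 3.2 Rounding with a Quota Tree

Assume that all inflation factors are equal, so all radii have a common value $R$. Put $\beta=\alpha+2$.

**Algorithm.** We are given a guess and a vector $y$.

1. Let $Q=K-p(I_0)$. If $Q\le0$, return the tree $\{r\}$.
2. Set $U\leftarrow[m]\setminus I_0$ and $N\leftarrow\emptyset$. While $U\ne\emptyset$:

   (a) Choose $j\in U$ with the largest $y_j$ and add it to $N$.

   (b) Let $U_j=\{i\in U:d(t_i,t_j)\le\beta R\}$ and $w_j=p(U_j)$. Remove $U_j$ from $U$.
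3. Run the quota tree algorithm with quota $Q$, weight $w_j$ at $t_j$ for each $j\in N$, and weight zero elsewhere.
4. If the tree costs at most $\beta A$, return it. Otherwise return the cut $\sum_{j\in N}w_jz_j\le Q-1$.

**Theorem 3.4** *Suppose $k$-MST has an $\alpha_0$-approximation. For every fixed $\epsilon>0$, 2-CCSPP with a uniform inflation factor and arbitrary probabilities has an $(\alpha_0+2+\epsilon)$-approximation. In particular, the ratio is $4+\epsilon$ using [10] and $3.95$ using [11].*

**Proof:** We show that the algorithm is a $(\beta,\beta)$-rounding procedure. By the choice in Step 2(a),
$$\sum_{j\in N}w_jy_j\ \ge\ \sum_{i\notin I_0}p_iy_i\ \ge\ Q.$$
Thus the quota instance is feasible, and $y$ violates the inequality in Step 4. A tree containing $t_j$ serves all of $U_j$. So a tree meeting the quota serves weight at least $Q+p(I_0)=K$.

Suppose the guess is valid and the indicator vector of $I^*$ violates the inequality. By integrality, $\sum_{j\in N\cap I^*}w_j\ge Q$. The set $N\cap I^*$ is separated, so Lemma 3.3 bounds the optimum of the quota instance by $\beta A/(\beta-2)=\beta A/\alpha$. The tree found in Step 3 then costs at most $\beta A$, and no cut is returned. Hence every returned inequality is a cut.

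The theorem follows from Lemma 3.1 with $\alpha\le\alpha_0+\epsilon/2$ and Lemma 3.2 with $\delta$ sufficiently small. ■

## 4 General Inflation Model

With unequal radii, Step 2 above breaks down, because the scenario with the largest $y_j$ may have a radius too large to represent its neighbors. Choosing representatives separately at each scale does not repair this. A path of length $L$ can have about $L/2^j$ terminals of radius $2^j$ at distance $2^j$ from it, for every $j\le\log_2 L$. The path serves all of them, but visiting them can cost order $L\log L$. We will therefore group scenarios around paths instead of around single terminals.

The algorithm has rational parameters $\eta>0$, $s>0$ and $\kappa>1$. Put
$$\tau=1+\eta+s,\qquad \beta=(1+\kappa)\tau,\qquad \gamma=\frac{\kappa}{\kappa-1},\qquad \xi=1+\frac{\tau+1+\eta}{s}.$$
Note that $\beta>2$. For a guess $(A,B)$, put
$$A'=(1+1/\eta)A,\qquad D=2\gamma A'.$$

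We first replace $F^*$ by a tree. This is a parameterized form of the structural argument of Dhamdhere et al. [8].

**Lemma 4.1** *If the guess is valid, there is a tree $O$ containing $r$ with $c(O)\le A'$ and $d(t_i,O)\le(1+\eta)R_i$ for all $i\in I^*$.*

**Proof:** Start with $O=\{r\}$. While some $i\in I^*$ has $d(t_i,O)>(1+\eta)R_i$, add the part of $P_i$ from $t_i$ to its first vertex in $O$. This part has length more than $(1+\eta)R_i$, and its edges outside $F^*$ cost at most $R_i$. So its cost is at most $1+1/\eta$ times the cost of its edges in $F^*$. The added paths are edge-disjoint, which gives the bound. ■

### 4.1 Covering a Tree by Chains

A *chain* is a sequence $C=(v_0,\dots,v_q)$ of distinct vertices, with $q\ge1$, such that the function $h_C(v)=d(v_0,v)$ satisfies
$$d(v_{j-1},v_j)\le\kappa\,\bigl(h_C(v_j)-h_C(v_{j-1})\bigr)\qquad(1\le j\le q).$$
We call $v_0$ its *base* and $\ell(C)=d(v_0,v_q)$ its *span*. Any two distinct vertices form a chain. The function $h_C$ increases strictly along $C$, and summing the defining inequalities gives
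$$d(v_j,v_{j'})\le\kappa\,|h_C(v_j)-h_C(v_{j'})|\quad\text{for all }j,j'.\tag{1}$$
Likewise, joining consecutive vertices of $C$ by shortest paths costs at most $\kappa\ell(C)$.

Dynamic programming over the parts of a path that move away from its start is familiar from the orienteering algorithm of Blum et al. [5]. The next lemma is also in the spirit of the multiscale analysis of curves by Jones [17]. Its proof uses no result from either paper.

**Lemma 4.2** *Let $X$ be a set of vertices of a tree $O$, with $r\in X$. Give each $x\in X\setminus\{r\}$ a scale $\lambda(x)\ge0$, and put $\lambda(r)=\infty$. Suppose that*
$$d(x,x')\ge\min\{\lambda(x),\lambda(x')\}\quad\text{for all distinct }x,x'\in X.$$
*Then there is a family of chains with vertices in $X$ and total span at most $2\gamma\,c(O)$, such that each $x\in X\setminus\{r\}$ lies on a chain of span at least $\lambda(x)$.*

**Proof:** We may assume $X\ne\{r\}$. Shortcut a traversal of the doubled tree to a sequence that starts and ends at $r$ and visits every other vertex of $X$ once. For an interval $[u,v]$ of this sequence, let $L[u,v]$ be the sum of the distances between its consecutive vertices. The whole sequence has length at most $2c(O)$.

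We build the chains by insertions that never change the first or last vertex of a chain. Thus $h_C$ and $\ell(C)$ are fixed once $C$ is created.

We maintain a division of the sequence into intervals that meet only at endpoints. Each interval carries a *job* $([u,v],C,u^-,v^+)$, where $C$ is a chain in which $u^-$ immediately precedes $v^+$. The job records the place in $C$ where we will try to insert the interior vertices of $[u,v]$. We keep four invariants.

- (a) Every interior vertex $x$ of $[u,v]$ lies on no chain and has $\lambda(x)\le\min\{\lambda(u),\lambda(v),\ell(C)\}$.
- (b) We have $h_C(u)-h_C(u^-)\le d(u^-,u)/\kappa$ and $h_C(v^+)-h_C(v)\le d(v,v^+)/\kappa$.
- (c) No two jobs have the same triple $(C,u^-,v^+)$.
- (d) Every interval endpoint $x\ne r$ lies on a chain of span at least $\lambda(x)$.

The *potential* of a job is
$$\gamma\left(L[u,v]+\frac{d(u^-,u)+d(v,v^+)}{\kappa}-h_C(v^+)+h_C(u^-)\right).$$
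By (b) this is at least $\gamma\,(L[u,v]-h_C(v)+h_C(u))$, which is nonnegative by the triangle inequality. Let $\Psi$ be the total span of the chains plus the total potential of the jobs.

To *open* an interval $[u,v]$ means to create a new chain $C=(u,v)$ and the job $([u,v],C,u,v)$. This job satisfies (b). Opening adds
$$d(u,v)+\gamma\,\bigl(L[u,v]-d(u,v)\bigr)\ =\ \gamma\left(L[u,v]-\frac{d(u,v)}{\kappa}\right)\tag{2}$$
to $\Psi$, where we used $\gamma-1=\gamma/\kappa$.

To begin, choose $x\ne r$ of largest scale, split the sequence at $x$, and open both intervals. Both chains have span $d(r,x)\ge\lambda(x)$, so the invariants hold. By (2), $\Psi\le2\gamma\,c(O)$.

Now take any job $([u,v],C,u^-,v^+)$ whose interval has an interior vertex. Let $x$ be an interior vertex of largest scale. By (a) and the hypothesis,
$$d(u,x)\ge\lambda(x)\quad\text{and}\quad d(x,v)\ge\lambda(x).\tag{3}$$
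We split the interval at $x$, using the first case that applies.

1. *Suppose $h_C(v^+)-h_C(x)<d(x,v^+)/\kappa$.* Replace the job by $([u,x],C,u^-,v^+)$ and open $[x,v]$. The case assumption gives (b). Since $d(x,v^+)\le d(x,v)+d(v,v^+)$, the replacement lowers the potential by at least $\gamma(L[x,v]-d(x,v)/\kappa)$. By (2), this pays for the opening.

2. *Suppose $h_C(x)-h_C(u^-)<d(u^-,x)/\kappa$.* Replace the job by $([x,v],C,u^-,v^+)$ and open $[u,x]$. Again (b) holds. Since $d(u^-,x)\le d(u^-,u)+d(u,x)$, the replacement lowers the potential by at least $\gamma(L[u,x]-d(u,x)/\kappa)$, which pays for the opening.

3. *Otherwise,* insert $x$ into $C$ between $u^-$ and $v^+$. The result is a chain, because neither earlier case applies. Replace the job by $([u,x],C,u^-,x)$ and $([x,v],C,x,v^+)$. Both satisfy (b), and their potentials sum to that of the old job. By (c), the insertion affects no other job.

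Every case preserves (c). Invariants (a) and (d) are preserved by the choice of $x$, by (a) for the old job, and by (3). In no case does $\Psi$ increase.

Each step removes one interior vertex. When none remain, (d) gives the covering property. Potentials are nonnegative, so the total span is at most $\Psi\le2\gamma\,c(O)$. ■

### 4.2 Serving Most of the Weight

We now specify which scenarios a chain gets credit for. The definition ties each scenario to a single position on the chain.

Let $C=(v_0,\dots,v_q)$ be a chain and let $i$ be a scenario. Let $j$ be the largest index with $h_C(v_j)\le h_C(t_i)$. We say that $C$ *catches* $i$ if both of the following hold.

- (i) $sR_i\le\ell(C)$ and $h_C(t_i)\le\ell(C)+\tau R_i$.
- (ii) Either $d(t_i,v_j)\le\beta R_i$, or $j<q$ and $d(t_i,v_{j+1})\le\beta R_i$.

A tree containing $r$ and the vertices of $C$ serves every scenario that $C$ catches.

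**Lemma 4.3** *If the guess is valid, there is a family of chains, each of span at most $A'$ and of total span at most $D$, that together catch every scenario in $I^*\setminus I_0$.*

**Proof:** Take $O$ from Lemma 4.1, and let $o_i$ be a vertex of $O$ nearest to $t_i$. Start with $X=\{r\}$ and scan $I^*\setminus I_0$ in nonincreasing order of radius. If $d(o_i,X)>sR_i$, add $o_i$ to $X$ with scale $sR_i$. The resulting set satisfies the hypothesis of Lemma 4.2. The chains given by that lemma have total span at most $D$. Each has span at most $c(O)\le A'$, since its vertices lie on $O$.

Fix $i\in I^*\setminus I_0$. Just after $i$ is scanned, some $x\in X$ has $d(o_i,x)\le sR_i$ and $\lambda(x)\ge sR_i$. Then $d(t_i,x)\le\tau R_i$, and $x\ne r$ because $i\notin I_0$. Let $C$ be a chain of the family that contains $x$ and has span at least $sR_i$. We have
$$|h_C(x)-h_C(t_i)|\le\tau R_i.$$
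Together with $h_C(x)\le\ell(C)$, this gives (i).

Let $j$ be as in the definition. Put $v=v_j$ if $x$ is at or before position $j$ of $C$, and $v=v_{j+1}$ otherwise. In both cases $h_C(v)$ lies between $h_C(x)$ and $h_C(t_i)$. By (1), $d(x,v)\le\kappa\tau R_i$. Hence $d(t_i,v)\le(1+\kappa)\tau R_i=\beta R_i$, which gives (ii). ■

**Lemma 4.4** *Given $U\subseteq[m]$ and distinct vertices $u,u'$, we can find in polynomial time a chain from $u$ to $u'$ that catches the largest weight of scenarios in $U$.*

**Proof:** All these chains have the same function $h=d(u,\cdot)$ and the same span $\ell=d(u,u')$. Discard the scenarios that fail (i). If $h(t_i)\ge\ell$, then $i$ is caught exactly when $d(t_i,u')\le\beta R_i$, whichever chain we choose.

Form a directed graph on $V$ with an arc $(x,x')$ whenever $x\ne x'$ and $d(x,x')\le\kappa(h(x')-h(x))$. This graph is acyclic, and its paths from $u$ to $u'$ are exactly the chains in question. Let the profit of $(x,x')$ be the total weight of the remaining scenarios $i\in U$ with
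$$h(x)\le h(t_i)<h(x')\quad\text{and}\quad\min\{d(t_i,x),d(t_i,x')\}\le\beta R_i.$$
On any path from $u$ to $u'$, a scenario with $h(t_i)<\ell$ satisfies the first condition on exactly one arc. It contributes to that arc if and only if it is caught. A path of maximum profit is therefore an optimal chain. ■

The next procedure assigns scenarios greedily to chains and then calls the quota tree algorithm. Making coverage additive by a greedy assignment is also the approach of [13, 18], where the assignment is to single vertices.

**Algorithm** $\mathrm{Cover}(U,W,\mu)$. The input is a set $U\subseteq[m]\setminus I_0$, a target $W>0$ and an allowed loss $\mu>0$. Put $M=WD/\mu+A'$.

1. Initially every scenario in $U$ is unclaimed. While some chain $C$ with $\ell(C)\le A'$ catches unclaimed scenarios of total weight at least $\mu\,\ell(C)/D$, select $C$ and let it claim those scenarios.
2. Give each vertex the total weight claimed by the selected chains based there. Run the quota tree algorithm with quota $\lceil W\rceil$. Fail if the instance is infeasible or the returned tree $T$ costs more than $\alpha(A'+\xi M)$.
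3. Among the selected chains whose bases lie in $T$, choose an inclusion-minimal family that claims weight at least $W$. Add these chains to $T$, joining consecutive vertices by shortest paths. Return a spanning tree of the union and the set $S$ of scenarios claimed by this family.

**Lemma 4.5** *Cover runs in polynomial time. Unless it fails, it returns a set $S\subseteq U$ with $p(S)\ge W$ and a tree serving $S$ of cost at most*
$$\alpha A'+(\alpha\xi+\kappa)\left(\frac{WD}{\mu}+A'\right).$$
*If the guess is valid and $p(U\cap I^*)\ge W+\mu$, it does not fail.*

**Proof:** Spans are positive, so each selected chain claims at least one scenario. Step 1 thus has at most $m$ iterations. Each is carried out by applying Lemma 4.4 to all ordered pairs of distinct vertices at distance at most $A'$.

Consider any inclusion-minimal family of selected chains that claims weight at least $W$. After one chain is removed, the others claim less than $W$, so by the selection rule their total span is at most $WD/\mu$. The removed chain has span at most $A'$. Hence *every such family has total span at most $M$*. In particular Step 3 adds cost at most $\kappa M$, which proves the cost bound.

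Now suppose the guess is valid and $p(U\cap I^*)\ge W+\mu$. When Step 1 ends, each chain $C$ of Lemma 4.3 catches unclaimed weight less than $\mu\,\ell(C)/D$. Summing over these chains shows that the unclaimed part of $U\cap I^*$ has weight at most $\mu$. So the selected chains that claim at least one scenario of $I^*$ together claim weight at least $W$. Choose an inclusion-minimal subfamily $\mathcal C$ of them that claims weight at least $W$. Its total span is at most $M$.

Let $C\in\mathcal C$ have base $u$ and claim $i\in I^*$. With $O$ as in Lemma 4.1, condition (i) gives
$$d(u,O)\le d(u,t_i)+d(t_i,O)\le\ell(C)+(\tau+1+\eta)R_i\le\xi\,\ell(C).$$
Connecting all bases of $\mathcal C$ to $O$ therefore yields a tree of cost at most $A'+\xi M$. Its weight is an integer that is at least $W$, so it meets the quota. Thus Step 2 does not fail. ■

### 4.3 Satisfying the Chance Constraint Strictly

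Repeating Cover until nothing is missing would lose a logarithmic factor. We avoid this by using the vector $y$. All scenarios with $y_i\ge1/2$ are served outright. Serving any other scenario gains weight $p_i$ but uses up at most $p_i/2$ of the fractional weight $\sum_ip_iy_i$. This surplus pays for the loss in Cover.

To certify that the first group is cheap to serve, we use Bird's allocation of the cost of a minimum spanning tree [4]. Belgi and Nutov [3, Lemma 4] use these prices for a similar purpose: they too connect a distinguished set of vertices outright before completing quotas by partial coverage.

**Algorithm.** We are given a guess and a vector $y$.

1. Let $H=\{i\notin I_0:y_i\ge1/2\}$. Starting from $N=\emptyset$, scan $H$ in nondecreasing order of radius. Add $i$ to $N$ if $d(t_i,t_j)>\beta R_i$ for all $j$ already in $N$.
2. Compute a minimum spanning tree $T_0$ of $\{r\}\cup\{t_j:j\in N\}$ in the metric $d$. Root it at $r$, and let $\pi_j$ be the length of the edge from $t_j$ to its parent. If $y$ violates the inequality
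$$\sum_{j\in N}\pi_jz_j\le\frac{2\beta A}{\beta-2},\tag{4}$$
return it as a cut. Otherwise replace the edges of $T_0$ by shortest paths in $G$.
3. Let $U_1=[m]\setminus(I_0\cup H)$ and $Q=K-p(I_0)-p(H)$. If $Q\le0$, go to Step 6.
4. Call $\mathrm{Cover}(U_1,\,2Q/3,\,Q/3)$ to obtain a set $S_1$ and a tree $T_1$. If $p(S_1)\ge Q$, go to Step 6.
5. Call $\mathrm{Cover}(U_1\setminus S_1,\,Q-p(S_1),\,Q/3)$ to obtain a set $S_2$ and a tree $T_2$.
6. Return a spanning tree of the union of those of $T_0,T_1,T_2$ that were constructed.

If a call $\mathrm{Cover}(U,W,\mu)$ fails, we stop and return the cut
$$\sum_{i\in U}p_iz_i\le\lceil W+\mu\rceil-1.\tag{5}$$

**Lemma 4.6** *This algorithm is a $(\Gamma,\beta)$-rounding procedure with*
$$\Gamma=\frac{4\beta}{\beta-2}+\left(1+\frac1\eta\right)\Bigl(2\alpha+(\alpha\xi+\kappa)(6\gamma+2)\Bigr).$$

**Proof:** We first check the cuts. Their encoding lengths are bounded by a polynomial in that of the instance and the guess.

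Suppose the guess is valid, and let $J=N\cap I^*$. Delete from the minimum spanning tree the parent edges of all $t_j$ with $j\in J$. Each remaining component contains exactly one vertex of $\{r\}\cup\{t_j:j\in J\}$, so any spanning tree of that set reconnects the components. By minimality, $\sum_{j\in J}\pi_j$ is at most the cost of any such spanning tree. The scanning order makes $N$ separated. Doubling and shortcutting the tree of Lemma 3.3 therefore gives such a spanning tree of cost at most $2\beta A/(\beta-2)$. So the indicator vector of $I^*$ satisfies (4).

If Cover fails on a valid guess, Lemma 4.5 gives $p(U\cap I^*)<W+\mu$. By integrality, the indicator vector of $I^*$ satisfies (5).

To see that $y$ violates (5), it suffices to show that $\sum_{i\in U}p_iy_i\ge W+\mu$ in both calls. In the first call, $\sum_{i\in U_1}p_iy_i\ge Q=W+\mu$. In the second, we use $y_i<1/2$ on $S_1$ and $p(S_1)\ge2Q/3$ to get
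$$\sum_{i\in U_1\setminus S_1}p_iy_i\ \ge\ Q-\frac{p(S_1)}2\ \ge\ \bigl(Q-p(S_1)\bigr)+\frac Q3\ =\ W+\mu.$$

Now suppose a tree is returned. By Step 1, $T_0$ serves $I_0\cup H$. If $Q>0$, the calls to Cover serve further scenarios of total weight at least $Q$. The total weight served is therefore at least $K$.

Since $y$ satisfies (4) and $y_j\ge1/2$ on $N$,
$$c(T_0)\le\sum_{j\in N}\pi_j\le\frac{4\beta A}{\beta-2}.$$
There are at most two calls to Cover. Each has $\mu=Q/3$, and their targets sum to at most $Q$. By Lemma 4.5 their trees together cost at most
$$2\alpha A'+(\alpha\xi+\kappa)(3D+2A').$$
Substituting $D=2\gamma A'$ and $A'=(1+1/\eta)A$ gives total cost at most $\Gamma A$. ■

**Theorem 4.7** *With arbitrary probabilities and arbitrary scenario-dependent inflation factors, 2-CCSPP has*

1. *a deterministic $123$-approximation, and*
2. *a deterministic $(O(\epsilon^{-3}),\,2+\epsilon)$-approximation for every fixed $\epsilon\in(0,1]$.*

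**Proof:** By Garg's $2$-approximation [10] and Lemma 3.1, we may take $\alpha=2.05$. We apply Lemmas 4.6 and 3.2.

For the first claim take $\eta=6$, $s=33$, $\kappa=2$ and $\delta=1/40$. Then $\tau=40$, $\beta=120$, $\gamma=2$ and $\xi=80/33$. The second-stage factor is $(1+\delta)\beta=123$, and the first-stage factor is
$$\Gamma=\frac{480}{118}+\frac76\left(4.1+14\cdot\frac{230}{33}\right)<122.7.$$

For the second claim we may assume that $\epsilon$ is rational. Put $\theta=\epsilon/14$, and take $\eta=s=\theta$, $\kappa=1+\theta$ and $\delta=\epsilon/5$. Then $\beta=2+5\theta+2\theta^2\le2+\epsilon/2$, so $(1+\delta)\beta\le2+\epsilon$. Each of $\beta/(\beta-2)$, $1+1/\eta$, $\xi$ and $\gamma$ is $O(1/\epsilon)$. Hence $\Gamma=O(\epsilon^{-3})$. ■

Assuming P $\ne$ NP, Theorems 2.1 and 4.7 show that $2$ is the infimum of the second-stage factors attainable with a constant first-stage factor. The best ratio for the total cost remains open. In particular, we do not know whether scenario-dependent inflation makes it larger than uniform inflation does.

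## A Quota Trees with Arbitrary Weights

In $k$-MST we seek a cheapest tree with at least $k$ vertices in a graph with nonnegative edge costs. Representing weights by leaves, as in Johnson, Minkoff and Phillips [16], gives an instance of only pseudopolynomial size. To use any $k$-MST algorithm as a black box, we combine this reduction with rounding and with the vertex guessing of Arora and Karakostas [1].

**Proof of Lemma 3.1:** Let $n=|V|$. First suppose that the weights $w$ are polynomially bounded, the quota is an integer $Q\ge1$, and there is no root. Attach $(n+1)w(v)$ leaves to each vertex $v$ by edges of cost zero, and put $k=(n+1)Q$. A tree of weight at least $Q$ extends at no cost to a tree with at least $k$ vertices. Conversely, a tree with at least $k\ge2$ vertices contains the parents of its new leaves. Its original vertices therefore form a tree $T$ with $(n+1)w(T)+n\ge k$, so $w(T)\ge Q$. This case thus has an $\alpha_0$-approximation.

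Now let the weights be arbitrary, and let $T^*$ be an optimal rooted quota tree, of cost $L$. Let $Z$ be a maximal subset of $V(T^*)$ that contains $r$ and has pairwise distances greater than $\epsilon L$. A traversal of the doubled tree shows that $|Z|\le1+2/\epsilon$. Put $\Delta=\max_{v\in V(T^*)}d(v,Z)$, so that $\Delta\le\epsilon L$. Guess $Z$ and $\Delta$, and let
$$V'=\{v:w(v)>0,\ d(v,Z)\le\Delta\}.$$
Every vertex of $T^*$ with positive weight lies in $V'$.

If $V'\subseteq V(T^*)$, apply the first case with unit weights on $Z\cup V'$ and quota $|Z\cup V'|$. This gives a feasible tree of cost at most $\alpha_0L$.

Otherwise guess a heaviest vertex $v$ of $V'\setminus V(T^*)$. The set $Y=Z\cup\{x\in V':w(x)>w(v)\}$ is contained in $V(T^*)$. Define
$$w'(x)=\begin{cases}n^2+1&\text{if }x\in Y,\\ \lfloor n\,w(x)/w(v)\rfloor&\text{if }x\in V'\setminus(Y\cup\{v\}),\\ 0&\text{otherwise.}\end{cases}$$
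Guess $w'(T^*)$, and apply the first case with weights $w'$ and this quota. We obtain a tree $T$ of cost at most $\alpha_0L$.

The total $w'$-weight outside $Y$ is at most $n^2$, so $T$ contains $Y$. Consequently $w'(V(T)\setminus Y)\ge w'(V(T^*)\setminus Y)$. Rounding loses at most $w(v)/n$ at each vertex, and therefore
$$w\bigl(V(T)\setminus(Y\cup\{v\})\bigr)\ \ge\ \frac{w(v)}{n}\,w'\bigl(V(T^*)\setminus Y\bigr)\ \ge\ w\bigl(V(T^*)\setminus Y\bigr)-w(v).$$
Since $Z\subseteq V(T)$, we can connect $v$ to $T$ at cost at most $\Delta$. The resulting tree contains $r$, has weight at least $w(T^*)$, and costs at most $(\alpha_0+\epsilon)L$.

There are $n^{O(1+1/\epsilon)}$ guesses. We try all of them and return the cheapest feasible tree. ■
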